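# Iterating Fuzzy Predictors Learned from Examples: Lyapunov Exponents for Expanding Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictor generated by the Wang–Mendel method becomes a dynamical system when it is fed its own predictions. We ask how chaotic this system is when the data are plentiful and the number N of fuzzy regions tends to infinity. The series considered are noise-free, circle-valued, and generated by smooth expanding maps; inputs and output share one uniform triangular partition. For one input there is a threshold at slope 2. For almost every map f whose orbits all meet slopes of magnitude greater than 2, the learned Lyapunov exponent converges, but not to the true value ∫log|f′|dμ. The limit is strictly smaller, and is obtained by replacing the logarithm by its piecewise linear interpolant at the integers. The learned time averages nevertheless converge to the true ones. For almost every map having a periodic orbit with all slopes of magnitude less than 2, almost all learned orbits are eventually periodic for a positive proportion of the values of N. For any number of inputs and almost every strongly expanding map, the time averages converge correctly while the sum of the Lyapunov exponents stays bounded away from its true value, from below. An example shows that the convergence results fail for some maps.**

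## I. INTRODUCTION

A model of a time series can be used in two ways: 1) as a predictor, whose inputs are observed values; and 2) as a simulator, whose inputs are its own earlier outputs. A simulator cannot follow a chaotic series for long. What we may hope for is that it has the right time averages, and that it amplifies small errors at the right rate, i.e., has the right Lyapunov exponents.

Wang and Mendel [1] gave a five-step method for generating fuzzy rules from examples, and used it in the first way on a chaotic series. They observed that the predictions improve as the domain is divided more finely. This suggests the following question: "If the learned rules are used as a simulator, does a sufficiently fine division recover the chaos of the series?"

The question depends on a particular feature of their method. Each rule concludes with a region rather than a fitted number, and for a time series the input and output regions are the same. A one-input predictor with N equal regions therefore has *integer slopes*. Its values converge as N grows, but its derivative in general does not.

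Existing results do not cover this situation. For piecewise linear approximations that interpolate an expanding Markov map exactly on its cylinder sets, the Lyapunov exponent converges to the true one [2]. Park, Yang, and Chandramoorthy [3] give conditions for a learned model to have accurate statistics, but these include accuracy of the derivative. The studies of round-off in [4]–[6] concern maps of a finite grid, which have no derivative; the convergence theorems for expanding maps in [5], [6] fix the number of iterations before refining the grid. We need the opposite order of limits.

The key idea is that, for a typical map, the rounding errors along a trajectory behave independently until the trajectory comes close to itself. Trajectories that do come close to themselves are few. They carry little weight, unless the predictor has a cycle of slopes ±1. Such cycles are responsible for the threshold at 2.

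In Section II, we describe the predictor. In Section III, we state its limiting behavior. In Section IV, we show how chaos can be lost altogether, and give examples. Section V contains the conclusions. All proofs are in Appendix I.

## II. GENERATING A SIMULATOR FROM NUMERICAL DATA

Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathbb T^m$ the maximum metric. Suppose that an angle evolves according to
$$z(t+1)=f(z(t-m+1),\dots,z(t)),$$
where $f:\mathbb T^m\to\mathbb T$ is $C^\infty$. The data are the pairs $(x;f(x))$ for $x$ in a finite set $D$. The method of [1] takes the following form.

*Step 1—Form the Regions.* Cover $\mathbb T$ by $N$ triangular membership functions with centers $i/N$, each vanishing at the neighboring centers. Use them for all inputs and for the output.

*Step 2—Form the Rules.* Each data pair gives a rule, in which each variable is replaced by its region of largest membership.

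*Step 3—Grade the Rules.* The degree of this rule is the product of the $m+1$ memberships.

*Step 4—Form the Rule Base.* In each box $i\in(\mathbb Z/N)^m$, keep a rule of largest degree. Denote its output region by $\pi(i)\in\mathbb Z/N$.

*Step 5—Defuzzify.* Let $Q=(0,1)^m$, and call $(i+Q)/N$ the *cell* $i$. For $x=(i+u)/N$ in its closure, product inference and centroid defuzzification give
$$F(x)=\frac1N\sum_{v\in\{0,1\}^m}w_v(u)\,\pi(i+v),\qquad w_v(u)=\prod_{j=1}^m u_j^{v_j}(1-u_j)^{1-v_j}.\tag{1}$$
As always for angles, the labels are represented by nearby integers before they are averaged. We write $u=u(x)$.

The true system and the simulator are
$$\Phi(x)=(x_2,\dots,x_m,f(x)),\qquad \Psi(x)=(x_2,\dots,x_m,F(x)).\tag{2}$$
Their Jacobians have magnitudes $|\partial_1f|$ and $|\partial_1F|$.

*Definition:* A rule base is *$\delta$-accurate* if every box is filled and $\pi(i)$ is within $\frac12+\delta$ of $Nf(i/N)$, modulo $N$. A sequence of rule bases $\pi_N$ is *accurate* if $\pi_N$ is $\delta_N$-accurate and $\delta_N\to0$.

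*Lemma 1:* There is a constant $C=C(f)$ with the following property. If every point is within $\rho/N$ of $D$, and $\delta=C(\rho+1/N)\le\frac12$, then Steps 1–4 give a $\delta$-accurate rule base, however ties are broken.

Thus data with gaps $o(1/N)$ give an accurate sequence. For the expanding maps below, a sufficiently long record of almost any one trajectory supplies such data.

## III. FUZZY PREDICTOR AS A CHAOTIC SYSTEM

For $m=1$, define
$$\kappa(f)=\inf_x\ \sup_{t\ge0}|f'(f^t(x))|.\tag{3}$$
We consider maps satisfying either of the following assumptions.

*AS.1:* $|\partial_1f|>2^{m+1}+\sum_{j=2}^m2^{j-1}|\partial_jf|$ everywhere.

*AS.2:* $m=1$, $|f'|>1$ everywhere, and $\kappa(f)>2$.

By compactness, $\kappa(f)>2$ holds exactly when every orbit meets $\{|f'|>2\}$. Under either assumption $\Phi$ is expanding. It therefore has a unique absolutely continuous invariant probability $\mu$, which describes the time averages of almost every orbit. The sum of its Lyapunov exponents is
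$$\lambda(f)=\int\log|\partial_1f|\,d\mu .$$
For the simulator with $N$ regions, define
$$\lambda_N^+=\operatorname*{ess\,sup}_x\ \limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\log|\partial_1F(\Psi^tx)|,$$
and define $\lambda_N^-$ in the same way with ess inf and lim inf. Initial states are always measured by Lebesgue measure.

To give a meaning to "almost every $f$," we use prevalence [7] with an explicit perturbation. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals 1 on $[-2,2]^m$ and vanishes outside $[-3,3]^m$. Regard $\chi(2^lx-\nu)$ as a function on $\mathbb T^m$, and put
$$\omega(x)=\sum_{j=1}^m\xi_j\sin2\pi x_j+\sum_{l\ge3}2^{-l^2}\sum_{\nu\in(\mathbb Z/2^l)^m}\xi_{l,\nu}\,\chi(2^lx-\nu),\tag{4}$$
where the $\xi$'s are independent and uniform on $[0,1]$. The series converges in every $C^r$ norm. A statement holds for *almost every $f$* if, for each smooth $f_*$, it holds for $f=f_*+\omega$ with probability one. The perturbation is drawn once and does not depend on $N$. No noise is added to the data or to the simulator.

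Let $\Lambda:[1,\infty)\to\mathbb R$ agree with the logarithm at the integers and be affine between consecutive integers. Our main result is the following.

*Theorem 1:* For almost every $f$ satisfying AS.1 or AS.2, the following hold for every accurate sequence of rule bases.

1) If $m=1$, then
$$\lim_{N\to\infty}\lambda_N^\pm=\int\Lambda(|f'|)\,d\mu<\lambda(f).\tag{5}$$

2) For any $m$,
$$\int\Lambda(|\partial_1f|)\,d\mu\le\liminf_{N\to\infty}\lambda_N^-\le\limsup_{N\to\infty}\lambda_N^+<\lambda(f).\tag{6}$$

3) For every continuous $\varphi:\mathbb T^m\to\mathbb R$,
$$\lim_{N\to\infty}\ \operatorname*{ess\,sup}_x\ \limsup_{n\to\infty}\Big|\frac1n\sum_{t=0}^{n-1}\varphi(\Psi^tx)-\int\varphi\,d\mu\Big|=0.\tag{7}$$

Time tends to infinity first, and $N$ then tends to infinity through all integers. In contrast with [2], the exponent has the wrong limit. In contrast with [3], the time averages are recovered without convergence of the derivative.

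Formula (5) has a simple interpretation. Near a point where $|f'|=a$, the learned slopes have magnitude $\lfloor a\rfloor$ or $\lceil a\rceil$, with mean $a$, so their mean logarithm is $\Lambda(a)$. The difficulty is to prove that the simulator does not preferentially visit one kind of cell, since the same rounding errors determine both its slopes and its motion. Theorem 3 below shows that this can happen for exceptional maps.

## IV. APPLICATION TO ONE-INPUT PREDICTORS

The number 2 in AS.2 cannot be lowered. We say that a simulator *collapses* if almost every orbit is eventually periodic and has Lyapunov exponent zero.

*Theorem 2:* Let $m=1$ and $|f'|>1$.

1) For almost every such $f$ with $\kappa(f)<2$, there is a set of integers of positive density such that every accurate sequence collapses for all large $N$ in this set.

2) If $f$ has a fixed point at which $1<f'<\frac32$, then every accurate sequence collapses for all large $N$.

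*Example 1:* Let $f(x)=2x-\frac{c}{2\pi}\sin2\pi x$ with $\frac12<c<1$. This analytic map is expanding and has a positive Lyapunov exponent. Since $f'(0)=2-c$, Theorem 2 shows that its fine simulators collapse, although their one-step errors are $O(1/N)$.

*Example 2:* Let $f(x)=3x+\phi(x)$, where $\phi$ is periodic and $\|\phi\|_{C^3}\le\varepsilon$ is small. The density of $\mu$ is $1+O(\varepsilon)$. Since $\int\phi'=0$, and $\Lambda$ has slopes $\log\frac32$ and $\log\frac43$ on the two sides of 3,
$$\lambda(f)=\log3+O(\varepsilon^2),\qquad \int\Lambda(f')\,d\mu=\log3-\tfrac12\log\tfrac98\int|\phi'|\,dx+O(\varepsilon^2).$$
The nonlinearity thus changes the true exponent only to second order, but changes the limit in (5) to first order.

Finally, "almost every" cannot be omitted from Theorem 1.

*Theorem 3:* Let $f(x)=3x+\frac12$ and $N=3^n$ with $n\ge2$ even. There are arbitrarily dense data sets for which Steps 1–4 give a 0-accurate rule base with
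$$\lambda_N^\pm=\log2+\tfrac6{17}\log3<\Lambda(3).$$
As $n\to\infty$, the time averages of these simulators converge to those of a singular measure, whereas $\mu$ is Lebesgue measure.

## V. CONCLUSION

We studied the predictor of [1] as a simulator of expanding circle-valued series. Our findings are: 1) for almost every map satisfying AS.1 or AS.2, finer regions recover the time averages but leave a permanent deficit in the sum of the Lyapunov exponents; 2) for one input, the limit is given exactly by (5); and 3) for almost every expanding map with $\kappa(f)<2$, chaos is lost completely at arbitrarily fine resolutions.

We have not proved that $\lambda_N^\pm$ converges when $m>1$. Nor have we treated $\kappa(f)=2$, or the values of $N$ without collapse when $\kappa(f)<2$. Dissipative systems, including the Mackey–Glass series used in [1], are outside our assumptions.

## APPENDIX I

*Proof of Lemma 1:* Every box is filled, since $\rho<\frac12$ for large $C$. Let the winning pair in box $i$ have input $(i+u)/N$, where $u\in[-\frac12,\frac12]^m$, and label $\zeta$. Using local lifts, put $y=Nf((i+u)/N)$ and $z=Nf(i/N)$. The degree of the pair is $(1-|y-\zeta|)\prod_j(1-|u_j|)$.

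Suppose that $|\zeta-z|>\frac12+\delta$. Let $\zeta_0$ be an integer nearest to $z$, and put $t=(\zeta_0-z)/(\zeta-z)$. Then $|t|\le1/(1+2\delta)\le1-\delta$, and Taylor's formula gives
$$Nf((i+tu)/N)-\zeta_0=t(y-\zeta)+O(1/N).$$
Thus replacing $u$ by $tu$ multiplies all the offsets $|u_j|$ and $|y-\zeta|$ by $|t|$, up to $O(1/N)$.

Since $\frac12\le|y-\zeta|+O(\max_j|u_j|)$, one of the offsets is bounded below by a positive constant. All factors of the degree are at least $\frac12$. The degree therefore increases by at least $c\delta-O(1/N)$, where $c=c(f)>0$. The degree is Lipschitz in $u$, and some data point has offset within $\rho$ of $tu$. For large $C$, this point lies inside the same box and beats the winner, a contradiction. Q.E.D.

The proof of Theorem 1 uses the following standard result [8], [9].

*Pressure Theorem:* A $C^2$ expanding map $\Phi$ of a torus has a unique absolutely continuous invariant probability $\mu$. It is ergodic and has a positive continuous density. For smooth $\psi$, the limit
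$$P(\tau)=\lim_{n\to\infty}\frac1n\log\sup_y\sum_{\Phi^nx=y}\frac{\exp\big(\tau\sum_{t<n}\psi(\Phi^tx)\big)}{|\det D\Phi^n(x)|}$$
exists, and $P(0)=0$, $P'(0)=\int\psi\,d\mu$.

We also borrow three ideas. Equidistribution of rounding errors along finite orbit segments is used in [6]. Perturbing at separated points of an orbit, and treating close returns separately, is used in [10]. Lemma 2 adapts the oscillation estimates of [11], [12].

*Uniform classes.* For an integer $M$, let $\mathcal K_M$ consist of the maps whose first and second derivatives are smaller than $M$ in magnitude, and for which one of the following holds:

- the two sides of AS.1 differ by more than $1/M$, in the required direction;
- $m=1$, $|f'|>1+1/M$, and $\max_{0\le t<M}|f'(f^tx)|>2+1/M$ for all $x$.

These classes are $C^2$-open and cover the maps in Theorem 1. A sufficiently small $C^2$ perturbation, of size depending only on $M$ and $m$, takes $\mathcal K_M$ into $\mathcal K_{2M}$.

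From now on, $C$ and $c$ denote positive constants depending only on $M$ and $m$. Fix $\sigma\in\{-1,0,1\}$ and a small $\tau>0$, and put $\delta=\tau^2$.

*Patterns.* A *pattern* is a family of integers $p=(p_v)_{v\in\{0,1\}^m}$. Put
$$G_p(u)=\sum_vw_v(u)p_v,\qquad J_p=|\partial_1G_p|,\qquad T_p(u)=(u_2,\dots,u_m,G_p(u)).$$
Let $A$ be a value of the gradient of a map in $\mathcal K_{2M}$. Denote by $q(A,p)$ the length of the interval
$$\Theta(A,p)=\{\theta\in\mathbb R:\ |p_v-\theta-A\cdot v|\le\tfrac12+2\delta\text{ for all }v\}.$$
We consider only patterns for which this interval is nonempty. They satisfy $|\partial_jG_p-A_j|\le1+4\delta$ on $Q$. For small $\delta$, it follows that $J_p\ge1$ and that $\partial_1G_p$ has the sign of $A_1$. (For $m=1$, use that $J_p$ is an integer.)

Under AS.1 there is also a constant $\gamma=\gamma(M,m)>2$ such that
$$\inf_QJ_p\ge\gamma^m+\sum_{j=2}^m\gamma^{j-1}\sup_Q|\partial_jG_p|.\tag{8}$$
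Indeed, at $\gamma=2$ the inequality has slack at least $1-4\delta(2^m-1)$. In this case we use the norm $\|v\|=\max_j\gamma^{1-j}|v_j|$. The pointwise analogue of (8) for $f$ shows that $D\Phi$ expands this norm by at least $\gamma$.

Let $p(A,\theta)_v$ be the integer nearest to $\theta+A\cdot v$, and define
$$\ell(A,u)=\int_0^1\log J_{p(A,\theta)}(u)\,d\theta,\qquad h_{A,p}(u)=\exp\big(\tau\sigma[\log J_p(u)-\ell(A,u)]\big).$$
The function $\ell$ is continuous. The functions $\log J_p$ and $\log h_{A,p}$ are independent of $u_1$ and are $C$-Lipschitz in $u$.

Call two patterns equivalent if they differ by an integer constant. Summing over equivalence classes, we have
$$\sum_{[p]}q(A,p)h_{A,p}(u)=\int_0^1\sum_{p:\,\theta\in\Theta(A,p)}h_{A,p}(u)\,d\theta\le\beta:=1+C\tau^2.\tag{9}$$
To see the inequality, note that the inner sum has boundedly many terms, and that outside a set of $\theta$ of measure $C\delta$ its only term is $p(A,\theta)$. The exponent in that term is $O(\tau)$ and has mean zero.

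The map $T_p$ is a bijection from $S=\mathbb R\times(0,1)^{m-1}$ onto $(0,1)^{m-1}\times\mathbb R$. For $V\ge0$ on $Q$, extended by zero to $S$, put
$$L_{A,p}V(y)=(h_{A,p}V/J_p)(T_p^{-1}y),\qquad y\in Q.$$

*Lemma 2:* For any values $A^1,\dots,A^n$ of the gradient of a map in $\mathcal K_{2M}$,
$$\sum_{p^1,\dots,p^n}\ \prod_{t=1}^nq(A^t,p^t)\ \sup_QL_{A^1,p^1}\cdots L_{A^n,p^n}1\le C\beta^n.\tag{10}$$

*Proof of Lemma 2:* Suppose first that $m=1$. Each class contains exactly $J_p$ patterns for which $L_{A,p}1$ is nonzero, and for these it is the constant $h_{A,p}/J_p$. Thus (9) gives (10).

Now assume AS.1. For $u\in S$, let $V^r(u)$ be the supremum of $V(u')$ over $u'\in Q$ with $\|u'-u\|<r$, or zero if there is no such $u'$. Let $0<r\le R\le\frac12$.

Take $y,y'\in Q$ with $\|y-y'\|<r$, let $u,u'$ be their preimages under $T_p$, and suppose that $u'\in Q$. Then $|u_j-u_j'|<\gamma^{j-2}r$ for $j\ge2$. Comparing both points with $(u_1',u_2,\dots,u_m)\in Q$ gives
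$$|u_1-u_1'|\inf_Q J_p<\gamma^{m-1}r+\sum_{j\ge2}\gamma^{j-2}r\sup_Q|\partial_jG_p|.$$
By (8), $\|u-u'\|<r/\gamma$. Hence
$$(L_{A,p}V)^r(y)\le e^{Cr}\,(h_{A,p}V^{r/\gamma}/J_p)(T_p^{-1}y).$$
As $p$ runs through one class, the sets $T_p^{-1}Q$ tile $S$ up to a null set. Changing variables and using (9), we obtain
$$\sum_pq(A,p)\int_Q(L_{A,p}V)^r\le\beta e^{Cr}\int_SV^{r/\gamma}.\tag{11}$$

If $-r/\gamma<u_1\le0$, then $V^{r/\gamma}(u)\le V^R(s,u_2,\dots,u_m)$ for every $s\in(0,R)$. The corresponding bound holds at the opposite face. Averaging over $s$ gives
$$\int_{S\setminus Q}V^{r/\gamma}\le\frac r{\gamma R}\int_QV^R.\tag{12}$$

Let $W_n(r)$ be the left side of (10) with each $\sup_QV$ replaced by $\int_QV^r$, and with the supremum taken over the choices of the $A^t$. Then $W_0=1$, and (11), (12) give
$$W_{n+1}(r)\le\beta e^{Cr}\Big[W_n(r/\gamma)+\frac r{\gamma R}W_n(R)\Big].$$
Choose $R$ so that $2e^{CR}<\gamma$, and then $K$ so that $e^{CR}\big(C+2K/\gamma+1/(\gamma R)\big)\le K$. Induction yields $W_n(r)\le\beta^n(1+Kr)$.

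Finally, every ball of radius $R$ centered in $Q$ meets $Q$ in volume at least $c$. Therefore $\sup_QV\le C\int_QV^R$, which proves (10). Q.E.D.

*Lemma 3:* Almost every $f\in\mathcal K_M$ has the following property. Let $\psi$ be a trigonometric polynomial with rational coefficients and $\int\psi\,d\mu<0$, let $\sigma\in\{-1,0,1\}$, and put
$$g(x)=\psi(x)+\sigma\big[\log|\partial_1F(x)|-\ell(\nabla f(x),u(x))\big].$$
For every sufficiently small rational $\tau>0$, all sufficiently large $N$, and every $\tau^2$-accurate rule base,
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}g(\Psi^tx)\le C\tau\quad\text{for almost every }x.\tag{13}$$

*Proof of Lemma 3:* There are countably many choices of $\psi,\sigma,\tau$, so we may fix them. Define
$$\mathcal LV(y)=\sum_{\Psi x=y}\frac{e^{\tau g(x)}}{|\partial_1F(x)|}V(x).\tag{14}$$
We shall bound an iterate of $\mathcal L$ for all $\delta$-accurate rule bases at once. Images and preimages of null sets under $\Psi$ are null, so we may ignore orbits that meet cell boundaries.

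*a) Scales.* Put
$$l=\lfloor\tfrac12\sqrt{\log_2N}\rfloor,\quad\alpha=2^{-l^2},\quad B=2^l,\quad b=\lfloor\sqrt l\rfloor,\quad k=b\lceil\log N\rceil.$$
As $N\to\infty$,
$$N\alpha\to\infty,\quad\alpha B^2\to0,\quad C^b/B\to0,\quad\log k=o(b),\quad\log N=o(k).\tag{15}$$

Let $f_0$ be $f$ with the level-$l$ terms of (4) removed, and let $\Phi_0$ be the corresponding map (2). Condition on all coefficients outside level $l$, and suppose that $f_0\in\mathcal K_M$. We have $\|f-f_0\|_{C^0}\le C\alpha$ and $\|f-f_0\|_{C^2}\le C\alpha B^2$, so $f\in\mathcal K_{2M}$ for large $N$. All the $o(\cdot)$ terms below are uniform in $f_0$ and in the rule base.

*b) Backward orbits.* Fix a cell, with center $x^0$. A *word* is a sequence $\bar x^0=x^0,\bar x^1,\dots,\bar x^k$ with $\Phi_0\bar x^t=\bar x^{t-1}$.

The local inverses of $\Phi_0$ and $\Phi$ are uniform contractions. Hence the words correspond bijectively to the backward $\Phi$-orbits $x^0,\dots,x^k$, with $\operatorname{dist}(x^t,\bar x^t)\le C\alpha$. Since $\Psi$ is within $C/N$ of $\Phi$, each backward $\Psi$-orbit $y^0,\dots,y^k$ starting in the cell stays within $C/N$ of one of these orbits.

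Distinct preimages of a point under $\Phi_0$, $\Phi$, or $\Psi$ are at least $c$ apart, because the lifts of $f_0,f,F$ are strictly monotone in $x_1$ with bounded slope. For a given $y^0$, distinct backward $\Psi$-orbits therefore belong to distinct words.

*c) Close returns.* Call time $t$ a *return* of a word if $\operatorname{dist}(\bar x^t,\bar x^{t'})\le5/B$ for some $0\le t'<t$. We claim that, given $\bar x^0,\dots,\bar x^s$ and $1\le r\le b$, at most $k$ continuations to time $s+r\le k$ have a return at that time.

It suffices to show that each $t'$ allows at most one continuation. Suppose it allows two, with endpoints $z\ne z'$. Let $e<r$ be the last index with $\Phi_0^ez\ne\Phi_0^ez'$. These two points are at least $c$ apart.

- If $t'\le s$, then $\operatorname{dist}(z,z')\le10/B$, so the two points are at most $10C^b/B$ apart.
- If $t'>s$, put $n=s+r-t'$. Each of the two points is within $5C^b/B$ of the common point $\Phi_0^{e+n}z=\Phi_0^{e+n}z'$.

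Both cases contradict (15). This proves the claim.

Divide $\{1,\dots,k\}$ into consecutive blocks of length $b$. The *tail* of a block is the part after its last return; it is the whole block if there is no return.

*d) A bound independent of the rule base.* For small $\tau$ and large $N$, the product of the weights in (14) along any orbit segment is at most 2. Indeed, $|\partial_1F|\ge1$ always, and $|\partial_1F|\ge2$ at least once in every $2M$ consecutive steps. Under AS.1 this follows from (8). Under AS.2 it follows from the definition of $\mathcal K_{2M}$, because an integer within $1+4\delta$ of a number exceeding $2+4\delta$ is at least 2. It is therefore enough to take $\tau\|g\|_\infty\le(\log2)/(2M)$. We use this bound on the part of each block that precedes its tail.

Fix a word, and put $A^t=\nabla f_0(\bar x^t)$. A *chain* on a nonempty tail $I=\{s+1,\dots,s+n\}$ consists of cells $i^s,\dots,i^{s+n}$ and patterns $p^{s+1},\dots,p^{s+n}$ such that each $i^t$ is within $C$ of $Nx^t$ and, for $t\in I$,
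$$i^{t-1}_j=i^t_{j+1}\ \ (j<m),\qquad\big|p^t_v+i^{t-1}_m-Nf((i^t+v)/N)\big|\le\tfrac12+\delta\ \ \text{for all }v.\tag{16}$$
Here we use local lifts for which $f(x^t)=x^{t-1}_m$. Define
$$X_I=\sum_{\text{chains}}\ \sup_QL_{A^{s+1},p^{s+1}}\cdots L_{A^{s+n},p^{s+n}}1,$$
and put $X_I=1$ for an empty tail.

A backward $\Psi$-orbit belonging to this word gives a chain: take its cells, and $p^t_v=\pi(i^t+v)-i^{t-1}_m$. For this chain $T_{p^t}u(y^t)=u(y^{t-1})$. Moreover, $\nabla f(y^t)=A^t+o(1)$ and $\psi(y^t)=\psi(\bar x^t)+o(1)$. Consequently, for every $\delta$-accurate rule base and almost every $y$ in the cell,
$$\mathcal L^k1(y)\le e^{o(k)}Y,\qquad Y=\sum_{\text{words}}\ \prod_{\text{tails }I}\Big(X_I\prod_{t\in I}e^{\tau\psi(\bar x^t)}\Big).\tag{17}$$

*e) Expectation along a word.* Let $U_t$ be the ball of radius $1/B$ about $\bar x^t$. Let $\mathcal F_t$ be the $\sigma$-field generated by the restriction of $f$ to $U_1\cup\dots\cup U_t$. It determines $x^0,\dots,x^t$ and all the chain conditions up to time $t$.

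Suppose that $t$ is not a return. Choose $\nu$ within $\frac12$ of $B\bar x^t$. The function $\chi(Bx-\nu)$ equals 1 on $U_t$ and vanishes on $U_1,\dots,U_{t-1}$. Fix every coefficient except $\xi=\xi_{l,\nu}$. This fixes everything determined by $\mathcal F_{t-1}$.

As $\xi$ varies, only the first coordinate of $x^t$ moves, and
$$\frac{dx^t_1}{d\xi}=-\frac{\alpha}{\partial_1f(x^t)}=-(1+o(1))\frac\alpha{A^t_1}.$$
Since $N\alpha\to\infty$, the variable $Nx^t_1$ modulo 1 has density at most $1+o(1)$.

Given $i^{t-1}$ and $p^t$, only the first coordinate of $i^t$ is free. Taylor's formula gives
$$Nf((i^t+v)/N)-i^{t-1}_m=\theta_0+A^t_1(i^t_1-Nx^t_1)+A^t\cdot v+o(1),$$
where $\theta_0$ does not depend on $\xi$, $i^t_1$, or $v$. For large $N$, (16) therefore requires
$$\theta_0+A^t_1(i^t_1-Nx^t_1)\in\Theta(A^t,p^t).$$
The expected number of integers $i_1^t$ with this property is at most $(1+o(1))\,q(A^t,p^t)/|A^t_1|$.

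Apply this at the times $s+n,\dots,s+1$ in turn. There are at most $C$ choices of $i^s$, so Lemma 2 gives
$$\mathbb E[X_I\mid\mathcal F_s]\le C\big((1+o(1))\beta\big)^n\prod_{t\in I}|A^t_1|^{-1}.\tag{18}$$
The variables belonging to earlier tails are $\mathcal F_s$-measurable. Hence the bounds (18) multiply over the tails of a word.

*f) Summation over words.* Let
$$Z=\max_{0\le n\le b}\ \sup_y\sum_{\Phi_0^nx=y}\frac{\exp\big(\tau\sum_{t<n}\psi(\Phi_0^tx)\big)}{|\det D\Phi_0^n(x)|}.$$
Fix a word up to the start of a block, and classify its continuations through the block by the position of the last return. By c), the sum of $\prod_{t\in I}e^{\tau\psi(\bar x^t)}/|A_1^t|$ over these continuations is at most $(1+bk)Z$. Summing over the blocks from last to first, and using (15), we obtain
$$\mathbb EY\le e^{o(k)}\beta^k\big(C(1+bk)Z\big)^{k/b}=e^{o(k)}\beta^kZ^{k/b}.$$

By Markov's inequality, the probability that $Y$ exceeds $N^{m+2}$ times this bound for at least one of the $N^m$ cells is at most $N^{-2}$. Remove the conditioning and apply the Borel–Cantelli lemma. Almost surely, for all large $N$ for which $f_0\in\mathcal K_M$, every $\delta$-accurate rule base satisfies
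$$\|\mathcal L^k1\|_\infty\le e^{o(k)}\beta^kZ^{k/b}.\tag{19}$$

Now fix an outcome for which (19) holds, $f\in\mathcal K_M$, and $\int\psi\,d\mu<0$. As $N\to\infty$, $f_0\to f$ in $C^2$, so eventually $f_0\in\mathcal K_M$. By the Pressure Theorem, $P(\tau)<0$ for small $\tau>0$. Thus the supremum in that theorem is less than $\frac12$ for some fixed $n$. For large $N$, the same supremum for $\Phi_0$ is less than 1. By submultiplicativity, $Z$ stays bounded.

Therefore $\|\mathcal L^k1\|_\infty\le e^{C\tau^2k}$ for large $N$. For such an $N$ and every $n$,
$$\int\exp\Big(\tau\sum_{t<nk}g(\Psi^tx)\Big)dx=\int\mathcal L^{nk}1\le e^{C\tau^2nk}.$$
Markov's inequality and the Borel–Cantelli lemma, now applied in $x$, give (13) along multiples of $k$. Since $g$ is bounded, (13) follows. Q.E.D.

*Proof of Theorem 1:* Take an $f$ for which Lemma 3 holds. Given $\varphi$ and $\varepsilon>0$, choose a rational trigonometric polynomial $\psi$ with
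$$\varphi-\int\varphi\,d\mu-2\varepsilon\le\psi\le\varphi-\int\varphi\,d\mu-\varepsilon.$$
Lemma 3 with $\sigma=0$ shows that, for large $N$, the upper time average of $\varphi$ is almost everywhere at most $\int\varphi\,d\mu+2\varepsilon+C\tau$. Let $\tau\to0$ and then $\varepsilon\to0$, and repeat the argument for $-\varphi$. This proves 3).

Next apply Lemma 3 with $\psi=-\varepsilon$, for rational $\varepsilon>0$, and $\sigma=\pm1$. It shows that the time averages of $\log|\partial_1F|-\ell(\nabla f,u)$ tend to zero in the sense of (7). Let $\ell_-(A)$ and $\ell_+(A)$ be the minimum and maximum of $\ell(A,u)$ over $u\in[0,1]^m$. These functions are continuous, so 3) gives
$$\int\ell_-(\nabla f)\,d\mu\le\liminf\lambda_N^-\le\limsup\lambda_N^+\le\int\ell_+(\nabla f)\,d\mu.\tag{20}$$

Put $a=|A_1|$, and let $[\cdot]$ denote the nearest integer. The number $J_{p(A,\theta)}(u)$ is a convex combination, with weights independent of $\theta$, of the numbers
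$$\big|[\theta+A\cdot v+A_1]-[\theta+A\cdot v]\big|,\qquad v_1=0.$$
For almost every $\theta$, each of these equals $\lfloor a\rfloor$ or $\lceil a\rceil$, and each has mean $a$ over $\theta\in[0,1]$. On the interval between these two integers, $\Lambda$ is affine and $\Lambda\le\log$. Together with Jensen's inequality, this gives
$$\Lambda(a)\le\ell(A,u)\le\log a.\tag{21}$$
When $m=1$, $J_p$ is itself an integer, so the first inequality is an equality.

It remains to prove strictness. Because of the sine terms in (4), $A=\nabla f(0)$ has a density. Almost surely, the $2^m$ numbers $A\cdot v$ are therefore distinct modulo 1. For every $u\in[0,1]^m$, the function
$$\theta\mapsto\sum_v\partial_1w_v(u)\,[\theta+A\cdot v]$$
then has the jumps $\partial_1w_v(u)$ at distinct points modulo 1, and these jumps are not all zero. The function has constant sign and is not almost everywhere constant, so Jensen's inequality is strict.

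By continuity and compactness, $\ell_+(\nabla f)<\log|\partial_1f|$ in a neighborhood of 0. This neighborhood has positive $\mu$-measure. Now (20) and (21) prove 1) and 2). Q.E.D.

*Proof of Theorem 2:* For large $N$, the slopes of $F$ are nonzero integers of one sign. Thus $F$ is a covering map that takes each cell affinely onto a union of cells. The cells visited by a uniformly random point form a finite Markov chain, in which the next cell is uniform among those in the image of the present one [13].

We first show that collapse occurs whenever $F$ permutes a nonempty proper subset of the cells. Almost every orbit enters a closed communicating class. Let $U$ be the union of the closed cells of such a class. Then $F(U)=U$, and $U\ne\mathbb T$ because the chain is reducible.

It follows that $F$ permutes the finitely many arcs that make up $U$. It is injective on each arc, since the image is not the whole circle, and it does not decrease length. All its slopes on $U$ are therefore $\pm1$, and some iterate of $F$ is the identity on $U$. This is collapse.

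To prove 2), let $x_*$ be the fixed point and $a=f'(x_*)$. The numbers $e$ satisfying both $|(a-1)e|<\frac12$ and $|(a-1)(e+1)|<\frac12$ form an open interval of length $1/(a-1)-1>1$. Fix a closed subinterval of length 1, and choose $i$ so that $e=i-Nx_*$ lies in it. Then
$$Nf(i/N)-i=(a-1)e+O(1/N),$$
and the same formula holds with $i+1$ and $e+1$. For large $N$, accuracy forces $\pi(i)=i$ and $\pi(i+1)=i+1$. Hence $F$ fixes a cell.

To prove 1), note that some orbit stays in a compact subset of $\{|f'|<2\}$. The closing lemma for expanding maps gives a periodic orbit $x_0,\dots,x_{n-1}$, of least period $n$, in $\{|f'|<2\}$.

We claim that, almost surely, $1,x_0,\dots,x_{n-1}$ are rationally independent for every periodic orbit. Fix $n$ functions $\chi_0,\dots,\chi_{n-1}$ of one level $l$ in (4), with disjoint supports. Fix all other coefficients, so that $f=f_1+2^{-l^2}\sum_t\xi_t\chi_t$. A periodic orbit with $\chi_t(x_t)=1$ for all $t$ satisfies
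$$2^{-l^2}\xi_t\equiv x_{t+1}-f_1(x_t)\pmod1,$$
with indices modulo $n$. The rationally dependent tuples form a null subset of $\mathbb T^n$, and its image under this smooth map is null. Every periodic orbit is covered by one of the countably many choices of $n$, $l$, and the $\chi_t$. This proves the claim.

By Weyl's equidistribution theorem, for any $\eta>0$ there is a set of $N$ of positive density on which every $Nx_t$ is within $\eta$ of $\frac12$ modulo 1. Measured in units of $1/N$, the images under $f$ of the endpoints of the cell containing $x_t$ are then within
$$\tfrac12(|f'(x_t)|-1)+O(\eta)+O(1/N)$$
of the two endpoints of the cell containing $x_{t+1}$. For a small fixed $\eta$ and large $N$, this is less than $\frac12-\delta_N$. The labels are therefore those endpoints, and $F$ permutes these $n$ cells. Q.E.D.

*Proof of Theorem 3:* Put $H=(N-1)/2$, so that $Nf(i/N)=3i+H+\frac12$. A data point at offset $u$ in box $i$ has degree
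$$(1-|u|)\big(1-\operatorname{dist}(\tfrac12+3u,\mathbb Z)\big).$$
The maximum is $\frac56$. It is attained only at $u=-\frac16$ and $u=\frac16$, which give the labels $3i+H$ and $3i+H+1$, respectively. Take any finite data set that contains exactly one of these two points in each box: the second if $i\equiv1\pmod3$, and the first otherwise. The resulting rule base is 0-accurate.

Cell $i$ is mapped onto the cells $3i+H+d$, where $d$ ranges over
$$\{0,1,2,3\},\qquad\{1,2\},\qquad\{0,1,2\}$$
for $i\equiv0,1,2\pmod3$, respectively. Since $H\equiv1\pmod3$, the residues form a Markov chain with transition matrix
$$\begin{pmatrix}1/4&1/2&1/4\\1/2&0&1/2\\1/3&1/3&1/3\end{pmatrix}.$$
Its stationary distribution is $(6,5,6)/17$. The Lyapunov exponent is therefore
$$\lambda_*=\frac{6\log4+5\log2+6\log3}{17}=\log2+\tfrac6{17}\log3,$$
and $\lambda_*<\log3$ because $2^{17}<3^{11}$.

After $n$ steps with digits $d_1,\dots,d_n$, the cell index is $H^2+\sum_s3^{n-s}d_s$ modulo $N$. For even $n$, we have $H^2/N\equiv-\frac14+\frac1{4N}\pmod1$. The time averages thus converge, as $n\to\infty$, to those of the law of
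$$-\tfrac14+\sum_{s\ge1}d_s3^{-s}\pmod1,$$
where $(d_s)$ is the stationary digit process. This process does not depend on $n$.

Given the initial residue, the probability of a digit string is the reciprocal of the product of the slopes along it. With probability tending to one, the first $r$ digits therefore lie in a set of at most $e^{(\lambda_*+o(1))r}$ strings. Each string confines the sum to an interval of length $O(3^{-r})$. The total length of these intervals tends to zero, so the law is singular. Q.E.D.
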